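# Last-Iterate Rate of the Linearized Alternating Direction Method of Multipliers with Extension Step: The Best Universal Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen and Ji proved, without a rate, that their linearized alternating direction method of multipliers (ADMM) with an adaptive extension step converges when $L=\|B^TB\|/(rs)<4$ and $\gamma\in(0,2)$. We consider the same algorithm and parameter range, on convex programs with a KKT point and solvable subproblems. We show that the residual of the $k$-th iterate is at most $Ck^{-p}$ times the initial distance to a solution, where $p>1/4$, and $C$ and $p$ depend only on $\gamma$ and $L$. No exponent larger than $1/4$ serves the whole range. For $1+\sqrt2<L<4$, linear programs of growing dimension show that the best exponent is below $1/2$ for every $\gamma\in(1,2)$, and that it tends to $1/4$ as $\gamma\to2$.

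**Keywords:** convex optimization, linearized ADMM, extension step, last iterate, convergence rate, total variation.

**AMS classification:** 90C25, 65K05, 90C60

## 1 Introduction

An image that has been blurred and then corrupted by impulsive noise can be restored by solving the partial TVL1 model

$$\min_y\ \sum_i\|\nabla_iy\|_2+\varpi\|P(\mathcal Ky-y_{\rm obs})\|_1 .\tag{1.1}$$

Here $\mathcal K$ is the blur, $P$ selects the pixels believed to be clean, and $\varpi>0$. Introducing the differences and the misfit as a second variable turns (1.1) into an instance of

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.2}$$

Shen and Ji [12] solve (1.2) by a linearized ADMM with proximal parameter $r$ and penalty $1/s$, followed by an extension step. The length of this step is computed from the current iterate and scaled by $\gamma\in(0,2)$. Their main result [12, Theorem 3.2] is that the iterates converge when $\|B^TB\|<4rs$.

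That theorem does not say how accurate the $k$-th iterate is. Its proof bounds the smallest of the first $k$ residuals, but with an adaptive step the residual can rise again after becoming small. We strengthen the theorem without changing the algorithm or its parameter range.

* The $k$-th residual is $O(k^{-p})$ for some $p>1/4$. The exponent and constant do not depend on the dimensions, $f$, $g$, $A$ or $b$ (Theorem 3.1).
* The number $1/4$ is the largest exponent valid for all admissible parameters. In addition, the familiar uniform $O(k^{-1/2})$ bound of ADMM fails when $\gamma\in(1,2)$ and $1+\sqrt2<\|B^TB\|/(rs)<4$ (Theorem 4.1).

Section 2 recalls the algorithm and related work. Section 3 proves the rate, Section 4 constructs the slow examples, and Section 5 concludes.

## 2 Brief review on existing algorithms and rates

We add the indicator functions of $\mathcal X,\mathcal Y$ to $f,g$, and assume that the resulting functions are closed, proper and convex. We also assume that the subproblems below have minimizers and that there is a KKT point:

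$$A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b .$$

Write $u=(y,\lambda)$ and $\|u\|_G^2=r\|y\|^2+s\|\lambda\|^2$.

**Algorithm 1 (Shen and Ji [12]).** Given $u^k$, compute

$$\begin{cases}
x^{k+1}\in\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\frac1{2s}\|Ax+By^k-b\|^2\},\\
\hat\lambda^k=\lambda^k-\frac1s(Ax^{k+1}+By^k-b),\\
\tilde y^k=\arg\min_y\{g(y)-\langle\hat\lambda^k,By\rangle+\frac r2\|y-y^k\|^2\},\\
\tilde\lambda^k=\lambda^k-\frac1s(Ax^{k+1}+B\tilde y^k-b),
\end{cases}\tag{2.1}$$

and set

$$u^{k+1}=u^k-\gamma\alpha_k^*(u^k-\tilde u^k),\qquad
\alpha_k^*=1+\frac{\langle\lambda^k-\tilde\lambda^k,B(y^k-\tilde y^k)\rangle}{\|u^k-\tilde u^k\|_G^2}.\tag{2.2}$$

If $u^k=\tilde u^k$, put $\alpha_k^*=1$. The step (2.2) is the optimal one given by inequality (3.24) of [12]. The formula displayed in [12] has an extra factor $rs$ in the cross term, which we read as a misprint. The two agree when $rs=1$.

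The extension step comes from Ye and Yuan [16] and is a relaxed projection onto a separating half-space. Giselsson [8] gives a general theory of such corrections, with linear convergence under metric subregularity. Without extension, the sharp convergence condition is $\|B^TB\|<\frac43rs$ [9]. See [2, 15] for related Chambolle–Pock conditions.

The closest rate results are the last-iterate bounds $O(k^{-1/2})$ of He and Yuan [10] and $o(k^{-1/2})$ of Davis and Yin [7] for ADMM. They rest on monotonicity of the residual. For (2.2), the same argument works when $\gamma\le2(2-\sqrt L)/(2+\sqrt L)$, where $L=\|B^TB\|/(rs)$. With the value $\gamma=1.2$ used in [12], this requires $L\le1/4$. Anchoring or momentum gives $O(1/k)$ or $o(1/k)$ [3, 13, 18], and limits of averaging and acceleration are studied in [4], but these results concern other algorithms. We know of no earlier last-iterate rate for Algorithm 1 on its full parameter range without an error bound assumption.

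Several of our tools have precedents. Estimating all pairwise distances between iterates by a random walk is due to Baillon and Bruck [1] and Cominetti, Soto and Vaisman [5], for nonexpansive maps. Doubling the time variable is classical for nonlinear semigroups [6]. Fitting a convex problem to a prescribed trajectory is standard in performance estimation [14]. Zamani and Glineur [17] found the last-iterate exponent $1/4$ in a different setting, the subgradient method with Polyak's step.

## 3 Our result

Fix $\gamma\in(0,2)$ and $L<4$, and suppose $\|B^TB\|\le Lrs$. Replacing $(y,\lambda,A,B,b)$ by $(\sqrt r\,y,\sqrt s\,\lambda,A/\sqrt s,B/\sqrt{rs},b/\sqrt s)$, we may assume $r=s=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma,L$ and may change from line to line. Put

$$D_k=(d_k,e_k)=\tilde u^k-u^k,\quad Y_k=\|D_k\|^2,\quad t_k=\gamma\alpha_k^*,\quad
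J=\tfrac12\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\quad S=I+J .$$

Since $\|J\|\le\kappa:=\sqrt L/2<1$, we have

$$t_kY_k=\gamma\langle D_k,SD_k\rangle,\qquad \gamma(1-\kappa)\le t_k<4 .\tag{3.1}$$

The optimality conditions of (2.1) give

$$A^T\hat\lambda^k\in\partial f(x^{k+1}),\quad B^T\hat\lambda^k-d_k\in\partial g(\tilde y^k),\quad Ax^{k+1}+B\tilde y^k-b=-e_k,\tag{3.2}$$

and $\hat\lambda^k=\tilde\lambda^k+Bd_k$. Let $\delta$ denote the difference between the values at two indices. Monotonicity of $\partial g$ and of $\partial f$ yields

$$\langle\delta\tilde y,\delta d\rangle\le\langle\delta\hat\lambda,B\delta\tilde y\rangle\le-\langle\delta\hat\lambda,\delta e\rangle .\tag{3.3}$$

The right side minus the left side is

$$\Gamma:=-\langle\delta\tilde u,\delta D\rangle-\langle\delta D,J\delta D\rangle=-\langle\delta u,\delta D\rangle-\langle\delta D,S\delta D\rangle\ge0 .\tag{3.4}$$

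One of the two indices may be replaced by a KKT point, with $D=0$.

**Lemma 3.1** *For all $j,k,n\ge0$,*

$$\|u^k-u^*\|^2+Y_k\le C\|u^0-u^*\|^2,\qquad \|u^{j+n}-u^j\|^2+Y_{j+n}\le C(n+1)^2Y_j .\tag{3.5}$$

**Proof:** Applying (3.4) with a KKT point and using (3.1) gives the contraction of [12]:

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(2/\gamma-1)t_k^2Y_k .$$

This proves the first bound. Applying (3.4) to $k$ and $j$ gives, in the same way,

$$\begin{aligned}\|u^{k+1}-u^j\|^2&\le\|u^k-u^j\|^2+C\|D_j\|\big(\|u^k-u^j\|+\|D_k\|\big)-cY_k\\&\le\big(\|u^k-u^j\|+C\|D_j\|\big)^2 .\end{aligned}$$

Hence $\|u^{j+n}-u^j\|\le Cn\|D_j\|$. Finally, (3.4) implies $(1-\kappa)\|\delta D\|\le\|\delta u\|$. □

Next we interpolate the iterates. Let $\tau_k=\sum_{i<k}t_i$. For $\tau\in[\tau_k,\tau_{k+1})$, set $D(\tau)=D_k$, $Y(\tau)=Y_k$ and

$$U(\tau)=u^k+(\tau-\tau_k)D_k,\quad a(\tau)=1-(\tau-\tau_k),\quad \chi(\tau)=\tfrac12(\tau-\tau_k)(\tau_{k+1}-\tau)Y_k .$$

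Then $U$ and $\chi$ are Lipschitz, $-3\le a\le1$, and $\tilde u^k=U(\tau)+a(\tau)D(\tau)$.

For $\sigma\le\tau$, let $\Gamma(\tau,\sigma)$ be (3.4) for the two corresponding indices. Write $\delta U=U(\tau)-U(\sigma)$ and

$$K=\tfrac12\|\delta U\|^2,\quad H=\tfrac12\langle\delta U,J\delta U\rangle,\quad Z=Y(\tau)+Y(\sigma),\quad X=\chi(\tau)+\chi(\sigma).$$

Subscripts $\tau,\sigma$ denote partial derivatives, and $\partial=\partial_\tau+\partial_\sigma$.

**Lemma 3.2** *With $c_0=(1-\gamma/2)(1-\kappa)$, the following hold almost everywhere:*

$$\partial(K+X)+\Gamma+c_0Z\le-(a(\tau)+a(\sigma))K_{\tau\sigma}-2H_{\tau\sigma},\tag{3.6}$$

$$|\partial K|\le\Gamma+CZ,\qquad \Gamma+|H|+|H_\tau|+|K_\tau|+|K_\sigma|\le C(\sqrt{KZ}+Z).\tag{3.7}$$

**Proof:** We have $\partial K=\langle\delta U,\delta D\rangle$, $K_{\tau\sigma}=-\langle D(\tau),D(\sigma)\rangle$ and $H_{\tau\sigma}=-\langle D(\tau),JD(\sigma)\rangle$. Substituting $\tilde u=U+aD$ in (3.4) gives

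$$\partial K+\Gamma+R(\tau)+R(\sigma)=-(a(\tau)+a(\sigma))K_{\tau\sigma}-2H_{\tau\sigma},$$

where $R=aY+\langle D,JD\rangle$. By (3.1), on the $k$-th interval,

$$R=(1/\gamma-1/2)t_kY_k+\chi'\ge c_0Y+\chi' .$$

This proves (3.6). The identity also gives the bound on $\partial K$.

The vector $(\delta\tilde y,\delta\hat\lambda)$ differs from $\delta U$ by $O(\sqrt Z)$. Therefore

$$2H=\langle\delta\hat\lambda,B\delta\tilde y\rangle+O(\sqrt{KZ}+Z),$$

and both outer terms of (3.3) are $O(\sqrt{KZ}+Z)$. This bounds $H$ and $\Gamma$. The bounds on the first derivatives follow from the Cauchy–Schwarz inequality. □

The bound on $H$ uses the two inequalities in (3.3) separately, whereas the convergence proof in [12] needs only their sum. It lets us treat (3.6) as a heat inequality in the lag $\tau-\sigma$, with a diffusion coefficient that is discontinuous and may be negative. The next lemma tests (3.6) against a slowly varying weight.

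Fix $N$, and let $T=\tau_{N+1}$ and $\Omega=\{0\le\sigma\le\tau\le T\}$. Let $W$ be Lipschitz on $[0,T]$ with $|W'|\le4$. Let $\Phi(\ell,w)\ge0$ be smooth. On $\Omega$, it and its derivatives are evaluated at

$$\ell=\tau-\sigma,\qquad w=W(\tau)+W(\sigma).$$

**Lemma 3.3** *For each $\Lambda\ge1$ there are $\varepsilon\in(0,1)$ and $C$, depending only on $\gamma,L,\Lambda$, with the following property. Let $\Psi>0$ and $0<\nu\le1$ be continuous on $\Omega$, and let $h>0$ and $0<m\le\varepsilon$ be continuous on $[0,T]$. Suppose that:*

*(a) $|\partial_\ell^i\partial_w^j\Phi|\le\nu^{i+2j}\Psi$ for $i+j\le2$.*

*(b) $\nu\le\Lambda m(\rho)$ and $\Psi\le\Lambda h(\rho)m(\rho)e^{-m(\rho)\ell/\Lambda}$ whenever $\sigma\le\rho\le\tau$.*

*(c) At each point of $\Omega$, at least one of the following holds:*

$$16(|\Phi_\ell|+|\Phi_w|)\le\Phi,\qquad \ell\le\Lambda,\qquad |\Phi_\ell|+|\Phi_w|\le\Lambda\nu^3\Psi .$$

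*(d) $\mathcal M:=(a(\tau)+a(\sigma))\Phi_{\ell\ell}+(W'(\tau)+W'(\sigma))\Phi_w$ satisfies $|\mathcal M|\le\varepsilon\nu^2\Psi$ almost everywhere.*

*(e) $\int_0^T\Phi(|\rho-\sigma|,W(\rho)+W(\sigma))\,d\sigma\ge h(\rho)/\Lambda$ for all $\rho\in[0,T]$.*

*Then*

$$\int_0^ThY\le C\int_0^T\big[\Psi(K+Z)\big]_{\sigma=0}\,d\tau .\tag{3.8}$$

**Proof:** In this proof, constants may depend on $\Lambda$ but not on $\varepsilon$. Write $\varphi(\tau,\sigma)=\Phi(\ell,w)$. The product rule gives

$$\begin{aligned}
-a(\tau)\varphi K_{\tau\sigma}&=\partial_\sigma[a(\tau)(\Phi_\ell K-\Phi K_\tau)]+a(\tau)\{\Phi_{\ell\ell}K-\Phi_\ell\,\partial K+W'(\sigma)(\Phi_wK_\tau-\Phi_{\ell w}K)\},\\
-a(\sigma)\varphi K_{\tau\sigma}&=-\partial_\tau[a(\sigma)(\Phi_\ell K+\Phi K_\sigma)]+a(\sigma)\{\Phi_{\ell\ell}K+\Phi_\ell\,\partial K+W'(\tau)(\Phi_wK_\sigma+\Phi_{\ell w}K)\},\\
-\varphi H_{\tau\sigma}&=-\partial_\sigma[\varphi H_\tau]+\partial_\tau[\varphi_\sigma H]-\varphi_{\tau\sigma}H,\\
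\varphi\,\partial(K+X)&=\partial[\varphi(K+X)]-(W'(\tau)+W'(\sigma))\Phi_w(K+X).
\end{aligned}$$

Each square bracket is Lipschitz in the direction in which it is differentiated, so no derivative of $a$ or $W'$ occurs. The brackets in the first three lines vanish on $\tau=\sigma$. The direction $\partial$ is tangent to that edge. Hence this edge contributes no boundary term.

Multiply (3.6) by $\varphi$, insert these identities, and integrate over $\Omega$. We estimate three groups of terms.

*Interior terms.* We have $|\varphi_{\tau\sigma}|\le C\nu^2\Psi$, $0\le X\le2Z$ and $\nu^2\sqrt{KZ}\le\nu Z+\nu^3K$. By (a) and (3.7), the interior terms on the right are at most

$$\mathcal MK+4|\Phi_\ell|\Gamma+C\Psi(\nu Z+\nu^3K).$$

*The edge $\sigma=0$.* All terms there are bounded by $C\Psi(K+Z)$.

*The edge $\tau=T$.* The left side contains $\Phi(K+X)\ge\Phi K$. Since $|H|\le K$ and $|K_\sigma|\le\sqrt{2KY(\sigma)}$, the right side contains at most

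$$8(|\Phi_\ell|+|\Phi_w|)K+\tfrac12\Phi K+9\Phi Y(\sigma).$$

We claim that (c) implies

$$(4|\Phi_\ell|-\Phi)\Gamma\le C\Psi(\nu Z+\nu^3K),\qquad
\big(8(|\Phi_\ell|+|\Phi_w|)-\tfrac12\Phi\big)K\le C\Psi(Y(\sigma)+\nu^2K).$$

In the first case of (c), both left sides are nonpositive. In the second, (3.5) and (3.7) give $K+\Gamma\le CY(\sigma)$. In the third, use $\Gamma\le C(K+Z)$.

Combining these estimates with (d), we obtain

$$\begin{aligned}c_0\iint_\Omega\Phi Z\le{}&C\iint_\Omega\Psi(\nu Z+\nu^3K+\varepsilon\nu^2K)+C\int_0^T\big[\Psi(Y(\sigma)+\nu^2K)\big]_{\tau=T}d\sigma\\&+C\int_0^T\big[\Psi(K+Z)\big]_{\sigma=0}d\tau .\end{aligned}\tag{3.9}$$

Now $K\le\frac\ell2\int_\sigma^\tau Y(\rho)\,d\rho$. For fixed $\rho$ and $m=m(\rho)$,

$$\int_0^\infty\ell^ie^{-m\ell/\Lambda}d\ell\le Cm^{-i-1}\quad(i=0,1),\qquad\iint_{\sigma\le\rho\le\tau}\ell e^{-m\ell/\Lambda}\,d\sigma\,d\tau\le Cm^{-3}.$$

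Apply (b), taking for $\rho$ the time at which $Y$ is evaluated. By Fubini's theorem, the first two terms on the right of (3.9) total at most

$$C\int_0^T(m+\varepsilon)hY\le2C\varepsilon\int_0^ThY .$$

By (e), the left side of (3.9) is at least $c_0\Lambda^{-1}\int_0^ThY$. Choosing $\varepsilon$ small proves (3.8). □

The integral of $a$ over one step is $t_k(1-t_k/2)$, which is negative when $t_k>2$. Our first weight shows that $a$ is nevertheless positive on average, unless the residual falls exponentially.

**Lemma 3.4** *There is $\mu=\mu(\gamma,L)\in(0,1)$ such that, for all $0\le j\le N$,*

$$Y_N\le CY_j\exp\Big(2\mu^2\int_{\tau_j}^{\tau_{N+1}}(a-\mu)\Big).\tag{3.10}$$

**Proof:** Regarding $u^j$ as the initial point, we may take $j=0$. Let $\varepsilon$ correspond to $\Lambda=2$ in Lemma 3.3, and let $\mu=\min\{1/32,\varepsilon/2\}$. If $T<2/\mu$, then (3.10) follows from (3.5). Otherwise take

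$$W(\tau)=\int_\tau^T(a-\mu),\qquad\Phi=\Psi=e^{-\mu\ell+\mu^2w},\qquad\nu=m=\mu,\qquad h=\mu^{-1}e^{2\mu^2W}.$$

Condition (a) and the first case of (c) hold. So does (d), because $\mathcal M=2\mu^3\Phi$. For $\sigma\le\rho\le\tau$ we have $|w-2W(\rho)|\le4\ell$, and thus

$$\mu h(\rho)e^{-3\mu\ell/2}\le\Phi\le\mu h(\rho)e^{-\mu\ell/2}.$$

This gives (b). It also gives (e), since $T\ge2/\mu$ and $\frac23(1-e^{-3/2})>\frac12$.

Keep only the last step on the left of (3.8), and use (3.5) on the right. We get

$$cY_N\le Ce^{2\mu^2W(0)}Y_0\int_0^\infty e^{-\mu\tau/2}(1+\tau)^2d\tau,$$

which is (3.10). □

Our second weight is a small perturbation of the heat solution $\ell w^{-3/2}e^{-\ell^2/(4w)}$. The integral of this solution over $\ell>0$ is $2w^{-1/2}$, which is the source of the exponent $1/4$.

**Theorem 3.1** *Let $\gamma\in(0,2)$ and $L<4$. There are $p>1/4$ and $C$, depending only on $\gamma$ and $L$, with the following property. Under the assumptions of Section 2, if $\|B^TB\|\le Lrs$, then Algorithm 1 satisfies*

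$$\|u^k-\tilde u^k\|_G\le\frac{C\,\|u^0-u^*\|_G}{(k+1)^p}\tag{3.11}$$

*for every $k\ge0$ and every KKT point.*

**Proof:** Let $q\in(1/2,1]$, to be fixed below. It suffices to bound $(N+1)^qY_N$ at indices $N$ for which $Y_N>0$ and

$$(j+1)^qY_j\le(N+1)^qY_N\qquad\text{for all }j\le N .$$

For such $N$ we have $Y_j\le(N-j+1)Y_N$. Taking logarithms in (3.10), and using $t_k\ge c$ to absorb $\log(N-j+1)$, we obtain

$$\int_\tau^Ta\ge\frac\mu2(T-\tau)-C_1\qquad(0\le\tau\le T),$$

with $C_1$ independent of $q$ and $N$.

Let $T_0\ge\max\{2C_1,2/\mu,8\}$, and define

$$W(\tau)=T_0+\int_\tau^Ta,\qquad V(\tau)=T_0+T-\tau .$$

Then $\frac\mu2V\le W\le V$. Hence, for $\sigma\le\rho\le\tau$,

$$1\le\tfrac\mu2V(\rho)\le w\le2(V(\rho)+\ell).\tag{3.12}$$

Assume first that $T\ge T_0$, and take

$$\Phi=\ell w^{-1-q}e^{-\ell^2/(4w)},\quad\Psi=C_2w^{-1/2-q}e^{-\ell^2/(8w)},\quad\nu=w^{-1/2},\quad m=V^{-1/2},\quad h=V^{-q}.$$

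We check (a), (b), (c) and (e) with a $\Lambda$ that does not depend on $q$, $T_0$ or $N$.

(a) Put $z=\ell/\sqrt w$. Each derivative $\partial_\ell^i\partial_w^j\Phi$ equals $\nu^{i+2j}w^{-1/2-q}e^{-z^2/4}$ times a polynomial in $z$, with coefficients bounded uniformly in $q$. So an absolute constant $C_2$ suffices.

(b) This follows from (3.12), because $\ell^2/(V+\ell)\ge\ell/(2\sqrt V)$ when $\ell\ge\sqrt V$.

(c) The range $\ell\le64$ falls under the second case. If $64<\ell\le w/64$, then

$$\frac{|\Phi_\ell|+|\Phi_w|}{\Phi}\le\frac1\ell+\frac\ell{2w}+\frac2w+\frac{\ell^2}{4w^2}\le\frac1{16}.$$

If $\ell>w/64$, the form of the derivatives gives

$$|\Phi_\ell|+|\Phi_w|\le C\Psi e^{-z^2/16}\le C\Psi e^{-cw}\le C\nu^3\Psi .$$

(e) Since $\sqrt{V(\rho)}\le\sqrt{2T}\le T/2$, the interval $[0,T]$ contains an interval of length $\sqrt{V(\rho)}$ with endpoint $\rho$. On it, $w$ is comparable to $V(\rho)$, so $\Phi\ge c\,\ell\,V(\rho)^{-1-q}$. The integral is therefore at least $cV(\rho)^{-q}$.

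Now take $\varepsilon$ from Lemma 3.3 for this $\Lambda$. We have $W'=-a$ and $\Phi_{\ell\ell}-\Phi_w=(q-\frac12)\Phi/w$, so

$$|\mathcal M|\le6(q-\tfrac12)\nu^2\Psi .$$

Fix $q=\frac12+\frac\varepsilon6$, which gives (d). Enlarge $T_0$ so that $T_0\ge\varepsilon^{-2}$, which gives $m\le\varepsilon$.

By (3.8), (3.5) and (b) with $\rho=0$,

$$t_N(T_0+4)^{-q}Y_N\le Ch(0)\|u^0-u^*\|^2\le C(N+1)^{-q}\|u^0-u^*\|^2 .$$

Thus $(N+1)^qY_N\le C\|u^0-u^*\|^2$. If instead $T<T_0$, then $N\le C$ and the same bound follows from (3.5). This proves (3.11) with $p=q/2$. □

The residual in (3.11) controls the usual measures of accuracy. In the original scaling, (3.2) gives $A^T\hat\lambda^k\in\partial f(x^{k+1})$ and

$$\tfrac1r\operatorname{dist}^2\big(B^T\hat\lambda^k,\partial g(\tilde y^k)\big)+\tfrac1s\|Ax^{k+1}+B\tilde y^k-b\|^2\le\|u^k-\tilde u^k\|_G^2 .$$

For $r=s=1$, the subgradient inequalities give

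$$-\langle\lambda^*,e_k\rangle\le f(x^{k+1})+g(\tilde y^k)-f(x^*)-g(y^*)\le-\langle\hat\lambda^k,e_k\rangle-\langle d_k,\tilde y^k-y^*\rangle .$$

So the KKT residual, the constraint violation and the objective error at iteration $k$ are all $O(k^{-p})$, on the whole parameter range of [12, Theorem 3.2].

## 4 Worst-case examples

### 4.1 Preparation

Throughout this section, $r=s=1$, $1+\sqrt2<L<4$ and $1<\gamma<2$. Define

$$\omega_\gamma=\frac{L-1}{\gamma-1}-\frac1L,\qquad Q(d,e)=\|d\|^2+\|e\|^2+\frac\gamma{\gamma-1}\langle e,Bd\rangle .$$

Then $\omega_\gamma>\omega_2=L-1-1/L>1$. When $D_k\ne0$, the step $\gamma\alpha_k^*$ equals $1$ exactly when $Q(D_k)=0$.

We first build a trajectory with unit steps, and then fit a linear program to it. Take $b=0$, let $g$ be the indicator of a polyhedral cone $\mathcal Y$, and write $v^k$ for $Ax^{k+1}$. A unit step then reads

$$\hat\lambda^k=\lambda^k-By^k-v^k,\quad y^{k+1}=\Pi_{\mathcal Y}(y^k+B^T\hat\lambda^k),\quad\lambda^{k+1}=\lambda^k-v^k-By^{k+1},\tag{4.1}$$

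where $\Pi_{\mathcal Y}$ is the projection onto $\mathcal Y$. We use three solutions of (4.1), with $D_k=u^{k+1}-u^k$. In each, $u^k=0$ for $k\le0$, and $v^k=\hat\lambda^k=0$ for $k<0$.

**Spike.** Let $B=\sqrt L$ and $\mathcal Y=[0,\infty)$. Take

$$\hat\lambda^0=-v^0=L^{-1/2},\qquad y^1=1,\qquad\lambda^1=v^1=L^{-1/2}-L^{1/2},\qquad\hat\lambda^1=-L^{1/2},$$

with all later values zero. Then $Q(D_0)=Q(D_1)=-\omega_\gamma$.

**Jump.** Let $B=0$, $\mathcal Y=\mathbb R$ and $y^k\equiv0$. Take $\hat\lambda^0=-v^0=1$. For $k\ge1$, take $v^k=0$ and $\lambda^k=\hat\lambda^k=1$. Then $Q(D_0)=1$, and $D_k=0$ for $k\ge1$.

**Wave of order $n$.** Use real functions on a uniform grid of angles $\theta\in[0,2\pi)$, with the mean of the product as inner product. Take the grid fine enough that the mean of $\cos^{2i}\theta$ is $b_i=4^{-i}\binom{2i}i$ for the finitely many $i$ that will be needed. Let $B$ be multiplication by $\sin\theta$, let $\mathcal Y$ be the whole space, and put $\psi=b_n^{-1/2}\cos^n\theta$.

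Take $\hat\lambda^0=-v^0=\psi$. For $k\ge1$, take $v^k=0$ and

$$y^k=\psi\cos^{k-1}\theta\,\sin k\theta,\qquad\lambda^k=\psi\cos^k\theta\,\cos k\theta,\qquad\hat\lambda^k=\psi\cos^{k-1}\theta\,\cos(k+1)\theta .$$

The addition formulas verify (4.1), and $\|u^k\|\le1$.

For $k\ge1$ we have $d_k=B\hat\lambda^k$ and $e_k=-By^{k+1}$. With $\beta_i=b_i-b_{i+1}=b_i/(2i+2)$, this gives

$$\beta_{n+k}\le b_n\|D_k\|^2\le\beta_{n+k-1},\qquad b_n\|Bd_k\|^2\le\beta_{n+k-1}-\beta_{n+k}=O(\beta_{n+k}/n).$$

Since $b_i\sim(\pi i)^{-1/2}$, as $n\to\infty$ we have, uniformly in $k\ge1$,

$$Q(D_0)=1+o(1),\qquad Q(D_k)=(1+o(1))\,\tfrac12n^{1/2}(n+k)^{-3/2}.\tag{4.2}$$

Powers of $\cos\theta$ have nonnegative Fourier coefficients, and the grid mean of each Fourier mode is $0$ or $1$. Therefore

$$\langle v^0,\hat\lambda^k\rangle\le0\ \text{ for all }k,\qquad\langle v^0,\hat\lambda^1\rangle=-1+2\beta_n/b_n=-1+o(1).\tag{4.3}$$

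### 4.2 Linear programs with a growing residual

For $q<1$ and $\zeta>0$, put

$$I(q,\zeta)=\frac\zeta2\int_0^1x^{-q}(1+\zeta-\zeta x)^{-3/2}dx .$$

**Lemma 4.1** *Suppose that $q\in(1/2,1)$ and $\zeta>0$ satisfy*

$$I(q,\zeta)>2\omega_\gamma/\omega_2-1 .\tag{4.4}$$

*Then there is $c=c(\gamma,L,q,\zeta)>0$ with the following property. For every $k\ge0$, there are a linear program (1.2) with $\|B^TB\|=L$, a KKT point, and a starting point such that*

$$\|u^k-\tilde u^k\|^2\ge c\,(k+1)^{-q}\|u^0-u^*\|^2>0 .$$

**Proof:** Write $I=I(q,\zeta)$. By (4.4), we can choose $z\in(1,\omega_2)$ such that

$$0<\xi:=(2\omega_\gamma-z)/I<z .$$

Let $n_0,M\ge2$ be large integers, and let $N\ge n_0$. It is convenient to number the iterations $k=-N,\dots,-n_0$. Below, $o(1)$ tends to zero as $n_0,M\to\infty$, uniformly in $N$ and $k$.

*The trajectory.* Put $E_j=|j|^{q-1}$. For each $j=-MN,\dots,-n_0$, take three blocks, shifted so that their time $0$ becomes time $j$:

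* a spike multiplied by $\sqrt{E_j}$;
* a wave of order $\lceil|j|/\zeta\rceil$ multiplied by $\sqrt{\xi E_j}$;
* a jump multiplied by $\sqrt{\eta_j}$, where $\eta_j=0$ for $j<-N$ and the other $\eta_j$ are chosen below.

The orthogonal direct sum of all these blocks satisfies (4.1) and has $\|B^TB\|=L$.

*The step sizes.* By (4.2), the waves with $j<k$ contribute to $Q(D_k)$ the amount

$$(1+o(1))\,\xi\sum_{i=|k|+1}^{MN}i^{q-1}\frac{\zeta}{2i}\Big(1+\zeta-\zeta\frac{|k|}i\Big)^{-3/2}=(\xi I+o(1))E_k .$$

Indeed, after division by $E_k$, the sum is a Riemann sum of a decreasing integrable function of $i/|k|\in[1,\infty)$. The substitution $x=|k|/i$ identifies its integral as $I$.

Adding the three blocks with $j=k$ and the spike with $j=k-1$, we get

$$Q(D_k)=\eta_k+(\xi+\xi I-2\omega_\gamma+o(1))E_k=\eta_k-(z-\xi+o(1))E_k .$$

The error term does not depend on the jumps. We can therefore choose $\eta_k=(z-\xi+o(1))E_k>0$ so that $Q(D_k)=0$ exactly.

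*The inner products.* The vector $v^k$ is supported on the three blocks with $j=k$ and the spike with $j=k-1$. The block formulas and (4.3) give

$$\begin{aligned}
\langle v^k,\hat\lambda^k\rangle&=(L-1)E_{k-1}-E_k/L-\xi E_k-\eta_k=(\omega_2-z+o(1))E_k,\\
\langle v^k,\hat\lambda^{k+1}\rangle&=(1-z+o(1))E_k .
\end{aligned}$$

For $i\notin\{k,k+1\}$, every block makes a nonpositive contribution to $\langle v^k,\hat\lambda^i\rangle$. Since $1<z<\omega_2$, we may fix $n_0$ and $M$ so that

$$\langle v^k,\hat\lambda^k\rangle>0\ge\langle v^k,\hat\lambda^i\rangle\qquad(i\ne k).\tag{4.5}$$

*The linear program.* Let $A$ have the columns $v^i$ for $-N\le i\le-n_0$, and set

$$f(x)=\sum_i\langle v^i,\hat\lambda^i\rangle x_i,\qquad\mathcal X=\Big\{x\ge0:\ \sum_ix_i\le1\Big\}.$$

By (4.5), the origin is a KKT point.

Consider the $x$-subproblem at $u^k$. At the $k$-th unit vector, its gradient has components $\langle v^i,\hat\lambda^i-\hat\lambda^k\rangle$. These are nonnegative and vanish for $i=k$, so this unit vector is a minimizer. All minimizers have the same image under $A$, hence $Ax^{k+1}=v^k$.

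By (4.1), the predictor $\tilde u^k$ is the next point of our trajectory. Since $Q(D_k)=0$ and $D_k\ne0$, the extension step equals $1$. Thus Algorithm 1, started at $u^{-N}$, follows the trajectory.

Finally,

$$\|u^{-N}\|^2\le C'\sum_jE_j\le C''N^q,\qquad\|D_{-n_0}\|^2\ge n_0^{q-1},$$

with constants independent of $N$. The residual $D_{-n_0}$ occurs after $N-n_0$ iterations, and $N\ge n_0$ is arbitrary. □

### 4.3 Sharpness of the exponent

Let $p^*(\gamma,L)$ be the supremum of the exponents $p$ for which (3.11) holds with one constant for all problems satisfying $\|B^TB\|\le Lrs$ and all starting points.

**Theorem 4.1** *If $1+\sqrt2<L<4$, then*

$$\frac14<p^*(\gamma,L)<\frac12\quad\text{for every }\gamma\in(1,2),\qquad\text{and}\qquad\lim_{\gamma\uparrow2}p^*(\gamma,L)=\frac14 .$$

*In particular, the infimum of $p^*(\gamma,L)$ over $0<\gamma<2$ and $0<L<4$ equals $1/4$.*

**Proof:** Theorem 3.1 gives $p^*>1/4$ for all admissible parameters. Lemma 4.1 gives $p^*\le q/2$ whenever (4.4) holds.

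Differentiating $\sqrt{x/(1+\zeta-\zeta x)}$ shows that $I(\frac12,\zeta)=\zeta/(1+\zeta)$. Hence, for $q\in(1/2,1)$,

$$I(q,\zeta)\ge1-\frac1{1+\zeta}+\frac{\zeta}{2(1+\zeta)^{3/2}}\Big(\frac1{1-q}-2\Big).$$

For $\zeta=1$, the right side tends to infinity as $q\uparrow1$. So for each $\gamma\in(1,2)$, condition (4.4) holds with some $q<1$. This gives $p^*<1/2$.

For any fixed $q\in(1/2,1)$, the right side exceeds $1$ when $\zeta$ is large. Since $2\omega_\gamma/\omega_2-1\to1$ as $\gamma\uparrow2$, condition (4.4) then holds for all $\gamma$ close to $2$. Letting $q\downarrow1/2$ proves the limit. □

## 5 Conclusions

On convex programs with a KKT point and solvable subproblems, the linearized ADMM with extension step has a dimension-free last-iterate rate whenever $\|B^TB\|<4rs$ and $\gamma\in(0,2)$. The largest exponent common to this whole range is exactly $1/4$.

Our constants are not optimized, and the value of $p^*(\gamma,L)$ for fixed parameters remains open in general. The slow examples grow in dimension with the iteration count, so they limit uniform bounds but do not exclude faster asymptotic convergence on a fixed problem such as (1.1).
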